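# The Long-Run Cost of Smooth Ambiguity in Inventory Management with Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted singular control of a Brownian inventory with convex holding costs. Its constant drift is learned, from a compactly supported prior, by a decision maker with recursive smooth ambiguity preferences and constant ambiguity aversion $\gamma$. For a single item we determine the long-run average cost for every such prior. It is the larger of two numbers: the worst known-drift cost, and the supremum, over the gaps in the support of the prior, of the cost of an auxiliary contrarian learner minus $1/\gamma$. Learning therefore removes the premium over the worst known drift when the support is an interval, but need not do so otherwise. We characterise when a premium appears at a finite critical $\gamma$, and show that it appears with a kink. This happens in the symmetric two-drift model, whose cost tends to the maxmin cost without learning as $\gamma\to\infty$. We also obtain a law of large numbers under smooth ambiguity with an explicit rate function. With several items, learning removes the premium for all Lipschitz settlements on the average flow, and all ambiguity aversions that grow sublinearly in the horizon, if and only if the distance to the support has no critical point.

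*Keywords:* Inventory Model, Singular Control, Smooth Ambiguity, Bayesian Learning, Ergodic Control

## 1 Introduction

This paper asks whether learning removes the cost of ambiguity from an inventory that is operated for a long time. A decision maker (DM) observes a Brownian net inflow with a constant but unknown drift $\theta$. She pays a convex holding cost and may restock or offload at proportional costs. She updates her prior by Bayes' rule and is averse to the ambiguity that remains.

When the drift is known, it is optimal to keep the inventory in a band (Harrison and Taksar, 1983; Karatzas, 1983; Taksar, 1985). We write $\lambda(\theta)$ for the resulting long-run average cost. Federico et al. (2023) solve the discounted problem of an ambiguity neutral DM who learns which of two drifts is correct. Cohen et al. (2022) and Azze et al. (2026) solve ergodic singular control problems under ambiguity, but without learning.

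The smooth ambiguity model of Klibanoff et al. (2005, 2009) combines the two features. Its effect disappears in continuous time (Skiadas, 2013) unless ambiguity aversion is scaled with the length of a period, as in Hansen and Sargent (2011) and Hansen and Miao (2018). Archankul and Thijssen (2025) bring the scaled criterion to singular inventory control with a Gaussian prior. They motivate it by a contrast with the maxmin model of Chen and Epstein (2002). A maxmin DM acts as though Ellsberg's urn were refilled before every draw, whereas a smooth DM faces a single urn that she can learn.

If this description is accurate, then in the long run the worst that can happen is that the single urn is the worst one. The average cost should then be
$$\lambda_K\triangleq\max_{\theta\in K}\lambda(\theta),$$
where $K$ is the support of the prior. We call any excess over $\lambda_K$ the *residual premium*.

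The results we know on the fading of ambiguity do not determine this premium. Klibanoff et al. (2009), Marinacci and Massari (2019) and Massari and Newton (2020) follow beliefs along the paths of a fixed data-generating process. The last two papers show that, under misspecification, the answer depends on the support, a theme that goes back to Berk (1966). The recursive criterion, however, is a penalised worst case over drifts that react to the past. Nature may use these drifts to manipulate the posterior itself, even though the prior is correctly specified.

Our main result, Theorem 1, determines the effect of this manipulation. For one item and any compactly supported prior, the long-run average cost is
$$\mathcal V(\gamma)=\max\Big\{\lambda_K,\ \sup_{(a,b)}\Big(\tilde\lambda_\gamma(a,b)-\frac1\gamma\Big)\Big\}.\tag{1.1}$$
The supremum is over the gaps of $K$. The number $\tilde\lambda_\gamma(a,b)$ is the long-run cost of a *contrarian* DM, who considers only the drifts $a$ and $b$ and exchanges their posterior weights. The term $1/\gamma$ reflects a universal price: keeping a Bayesian undecided across a gap costs one unit of relative entropy per unit of time, whatever the width of the gap and the weights of the prior.

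Two consequences follow. The first is a law of large numbers under smooth ambiguity with learning (Corollary 1). It may be compared with the limit theorems without learning in Peng (2019) and Backhoff-Veraguas et al. (2020). The second is a phase transition (Theorem 2). The residual premium is zero up to a critical ambiguity aversion and, if that value is finite, rises with a kink. In the symmetric two-drift model, a very averse DM expects to pay almost as much as if the urn were refilled before every draw.

For several items, Theorem 3 shows that the relevant property of $K$ is neither connectedness nor convexity. If ambiguity aversion may grow sublinearly in the horizon, learning removes the premium for all settlements exactly when no point outside $K$ lies in the convex hull of its nearest points in $K$.

The main tool is an exact transformation that turns the Bayesian problem into the contrarian one. It is related in spirit to Doob's $h$-transform. Transitions between recurrent and transient behaviour in other ergodic control problems are studied by Ichihara (2013), and worst-case tilting between two learned models by Hansen and Sargent (2010). For several items we use the generalised gradient flow of the distance function (Lieutier, 2004). Differential inclusions also describe misspecified learning in Esponda et al. (2021).

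We assume constant coefficients, no discounting and a compactly supported prior. A Gaussian prior truncated to an interval is covered, and an untruncated one is not.

Sections 2 and 3 set up the model and the criterion. Section 4 introduces the contrarian problem, and Section 5 derives the long-run value. Section 6 gives the comparative statics in $\gamma$, Section 7 treats several items, and Section 8 concludes.

## 2 Model formulation

Let $Y$ be the coordinate process on $d$-dimensional Wiener space, with Wiener measure $\mathsf P$ and the augmented filtration. It is the cumulative net inflow of $d$ items. The prior $\pi$ on its drift has compact support $K\subset\mathbb R^d$, and $D\triangleq\operatorname{conv}K$.

A *drift* is a progressively measurable $D$-valued process $\beta$. On each finite horizon, $\mathsf Q^\beta$ is the measure under which $B=Y-\int_0^\cdot\beta_t\,dt$ is a Brownian motion, and $\mathsf E^\beta$ is its expectation. Model $\theta$ is the constant drift $\theta$.

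A *policy* on $[0,T]$ is an adapted càdlàg inventory process $X=X_{0-}+Y+A$, where $X_{0-}$ is deterministic and $A$ has finite variation. Let $A^\uparrow$ and $A^\downarrow$ be the coordinatewise upward and downward variations of $A$, including any jump at time zero. The cost is
$$\mathcal C_T(X)\triangleq\int_0^Tf(X_t)\,dt+\ell\cdot A^\uparrow_T+u\cdot A^\downarrow_T.$$
We require it to have finite moments of all orders. A policy is *closed* if $X_{0-}=X_T=0$.

**Assumption 1.** The function $f:\mathbb R^d\to[0,\infty)$ is convex, has polynomial growth and vanishes exactly at $0$. Moreover $\ell,u\in(0,\infty)^d$.

The *reset policy* $X^0$ starts at zero and returns to zero at every integer time and at $T$. Its expected cost on each unit interval is bounded uniformly over drifts. Below, $C$ denotes a constant that depends only on the data and may change from line to line. Further dependence is shown by a subscript.

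Write $m(\mu)$ for the mean of a probability measure $\mu$, and put
$$\Lambda(t,y)\triangleq\log\int e^{\theta\cdot y-t|\theta|^2/2}\pi(d\theta),\qquad \pi_{t,y}(d\theta)\triangleq e^{\theta\cdot y-t|\theta|^2/2-\Lambda(t,y)}\pi(d\theta).$$
The posterior is $\pi_t\triangleq\pi_{t,Y_t}$. By Itô's formula,
$$d\Lambda(t,Y_t)=m(\pi_t)\cdot dY_t-\tfrac12|m(\pi_t)|^2dt.\tag{2.1}$$
Hence the drift $m(\pi_t)$ generates the Bayesian law $\int\mathsf Q^\theta\pi(d\theta)$.

Let $\bar\Lambda(t,y)\triangleq\max_{\theta\in K}(\theta\cdot y-t|\theta|^2/2)$. Balls of a fixed radius centred in $K$ have prior mass bounded away from zero. Therefore
$$0\le\bar\Lambda(t,y)-\Lambda(t,y)=o(t),\quad\text{uniformly for bounded }y/t.\tag{2.2}$$
Let $d_K$ be the distance to $K$, and put
$$\Gamma_\delta(\xi)\triangleq\{\theta\in K:|\theta-\xi|^2\le d_K(\xi)^2+\delta\}.$$
Thus $\Gamma(\xi)\triangleq\Gamma_0(\xi)$ is the set of nearest points. By (2.2), for every $\delta>0$ and all large $t$, uniformly for bounded $\xi$,
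$$\pi_{t,t\xi}\big(K\setminus\Gamma_\delta(\xi)\big)\le e^{-t\delta/4}.\tag{2.3}$$

## 3 Optimisation problem under ambiguity

Fix $\gamma>0$. A *belief* is a progressively measurable process $\rho$ with values in the set $\mathcal P(K)$ of probability measures on $K$. The *evaluation* of a cost $\zeta\in L^2(\mathsf P)$ known at time $T$ is $\mathcal E^\rho_T[\zeta]\triangleq J_0$, where
$$J_t=\zeta+\int_t^Tg(\rho_s,Z_s)\,ds-\int_t^TZ_s\cdot dY_s,\qquad g(\mu,z)\triangleq\frac1\gamma\log\int e^{\gamma\theta\cdot z}\mu(d\theta).\tag{3.1}$$
We write $\mathcal E^\pi_T$ when $\rho$ is the posterior process of $\pi$. For a Gaussian posterior with variance $S$, one has $g(\mu,z)-m(\mu)z=\gamma Sz^2/2$. This is the ambiguity term of Archankul and Thijssen (2025).

The driver is uniformly Lipschitz in $z$, so (3.1) has a unique square-integrable solution (El Karoui et al., 1997). Let $H$ denote relative entropy. The Gibbs variational principle and Girsanov's theorem give
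$$\mathcal E^\rho_T[\zeta]=\max_\nu\mathsf E^\nu\Big[\zeta-\frac1\gamma\int_0^TH(\nu_t\|\rho_t)\,dt\Big].\tag{3.2}$$
Here $\nu$ ranges over beliefs, which we regard as nature's strategies, and $\mathsf E^\nu$ refers to the drift $m(\nu_t)$. We use three standard properties.

- **(E1)** The evaluation is monotone and convex, and $\mathcal E^\rho_T[\zeta+\zeta']\le\mathcal E^\rho_T[\zeta]+\sup_\beta\mathsf E^\beta\zeta'$. This follows from (3.2).
- **(E2)** If $\zeta_n\to\zeta$ in $L^2$ and $\rho^n_t\to\rho_t$ weakly almost everywhere, the evaluations converge. This follows by dominated convergence from the a priori estimate
$$|J^n_0-J_0|^2\le C_T\,\mathsf E\Big[|\zeta_n-\zeta|^2+\int_0^T|g(\rho^n_t,Z_t)-g(\rho_t,Z_t)|^2dt\Big].$$
- **(E3)** For a stopping time $\tau\le T$, we have $\mathcal E^\rho_T[\zeta]=\mathcal E^\rho_T[J_\tau]$. For almost every history, $J_\tau$ is the evaluation of the problem restarted at $\tau$ with that history frozen. This follows from uniqueness in (3.1) and the strong Markov property of $Y$.

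Let $\varphi$ be a Lipschitz function, interpreted as a settlement that depends on the average flow. For an initial inventory $x$, the *value* is
$$V_T\triangleq\inf_{X:\,X_{0-}=x}\mathcal E^\pi_T\big[\mathcal C_T(X)+T\varphi(Y_T/T)\big].$$
The pure inventory problem has $\varphi=0$. For a general terminal cost, put
$$W^\rho_T[\zeta]\triangleq\inf_{X\text{ closed}}\mathcal E^\rho_T[\mathcal C_T(X)+\zeta].$$
This is convex in $\zeta$, because $\mathcal C_T$ is convex in $X$.

**Lemma 1 (Closing a Policy).** *For $T\ge1$ there is a random variable $\zeta_T$ with $\sup_\beta\mathsf E^\beta\zeta_T\le C\sqrt T$ such that, for every policy $X$, some closed policy $X'$ satisfies $\mathcal C_T(X')\le\mathcal C_T(X)+\zeta_T$. In particular, $V_T=W^\pi_T[T\varphi(Y_T/T)]+O(\sqrt T)$.*

**Proof of Lemma 1.** For $\epsilon\in(0,1]$, let
$$\chi(t)=(1-\epsilon)\min\{1,\ t/\sqrt T,\ (T-t)/\sqrt T\},\qquad X'=\chi X+(1-\chi)X^0.$$
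Then $X'$ is closed, and $dA'=\chi\,dA+(1-\chi)\,dA^0+\dot\chi\,(X-X^0)\,dt$. Assumption 1 gives $|x|\le C(1+f(x))$. By convexity, for some constant $c_1$,
$$\mathcal C_T(X')\le(1-\epsilon)\mathcal C_T(X)+\int_{[0,T]}(1-\chi)\,d\mathcal C_t(X^0)+\frac{c_1}{\sqrt T}\int_0^T\big(1+f(X_t)+|X^0_t|\big)dt.$$
Take $\epsilon=c_1/\sqrt T$. The terms involving $X$ sum to at most $\mathcal C_T(X)$, and the others have expectation at most $C\sqrt T$. If $T<c_1^2$, take $X'=X^0$. ∎

We will often use the following *pasting* argument. Let the belief be a function $\rho(t,Y_t)$, and let $\Psi(t,y)$ be continuous with polynomial growth. The *block problem* of length $L$ at $(t,y)$ has belief $\rho(t+s,y+Y_s)$ and terminal cost $\Psi(t+L,y+Y_L)-\Psi(t,y)$. Cut $[0,T]$ into blocks, choosing each length measurably from a finite list according to the state at the start of the block. Backward induction with (E3) gives two rules.

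- If every block problem has a closed policy with evaluation at most $\alpha L$, chosen measurably from a finite list, then $W^\rho_T[\Psi(T,Y_T)]\le\Psi(0,0)+\alpha T$.
- If every policy has evaluation at least $\alpha L$ in every block problem, then $\mathcal E_T^\rho[\mathcal C_T(X)+\Psi(T,Y_T)]\ge\Psi(0,0)+\alpha T$ for every policy $X$.

Bounded errors in the first and last blocks add a constant to these bounds.

Closed policies can be concatenated, so $\inf_{X\text{ closed}}\mathsf E^\theta\mathcal C_T(X)$ is subadditive in $T$. Its ratio to $T$ therefore converges to its infimum over $T$. This limit is $\lambda(\theta)$. By Lemma 1, every policy satisfies
$$\mathsf E^\theta\mathcal C_T(X)\ge T\lambda(\theta)-C\sqrt T,\qquad\theta\in D.\tag{3.3}$$

**Lemma 2 (Known Drift).** *The function $\lambda$ is Lipschitz. For each $\epsilon>0$ there are $L_0$ and closed policies $X^\theta$, chosen measurably from a finite list, such that for all $\theta\in K$ and all drifts $\beta$,*
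$$\mathsf E^\beta\mathcal C_{L_0}(X^\theta)\le(\lambda(\theta)+\epsilon)L_0+C_\epsilon\,\mathsf E^\beta\int_0^{L_0}|\beta_t-\theta|^2dt.\tag{3.4}$$
*By concatenation, the same holds for every multiple of $L_0$.*

**Proof of Lemma 2.** Under model $\theta'$, the DM can feed the path $Y_t-(\theta'-\theta)t$ to a policy designed for $\theta$ and absorb the difference by control. This costs at most $C|\theta'-\theta|$ per unit of time. The finite-horizon average costs are thus uniformly Lipschitz, and they converge uniformly to $\lambda$.

For a fixed policy, $\mathsf E^\theta\mathcal C_{L_0}$ is continuous in $\theta$. Compactness gives a finite list with $\mathsf E^\theta\mathcal C_{L_0}(X^\theta)\le(\lambda(\theta)+\epsilon/2)L_0$. For a cost $\zeta$ from this list, the Cauchy–Schwarz and Pinsker inequalities give
$$|\mathsf E^\beta\zeta-\mathsf E^\theta\zeta|\le C_\epsilon\|\mathsf Q^\beta-\mathsf Q^\theta\|_1^{1/2}\le C_\epsilon\Big(\mathsf E^\beta\int_0^{L_0}|\beta_t-\theta|^2dt\Big)^{1/4}.$$
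Young's inequality yields (3.4). ∎

Nature can select any single model at negligible cost.

**Lemma 3 (Selecting a Model).** *We have $\liminf_{T\to\infty}V_T/T\ge\max_K(\varphi+\lambda)$. This remains true if $\gamma$ depends on $T$ and is bounded away from zero.*

**Proof of Lemma 3.** Let $O$ be a ball of radius $\delta$ about $\theta_0\in K$, and take $\nu_t=\pi_t(\cdot\,|O)$. This generates the law $\int\mathsf Q^\theta\pi(d\theta|O)$. By (3.3), the expected cost of any policy, including the settlement, is at least $T(\varphi(\theta_0)+\lambda(\theta_0)-C\delta)-C\sqrt T$.

Let $\mathbb E$ denote expectation under the Bayesian law. Then
$$\mathsf E^\nu H(\nu_t\|\pi_t)=\mathsf E^\nu[-\log\pi_t(O)]=\mathbb E[-\pi_t(O)\log\pi_t(O)]/\pi(O).$$
Since $\theta=\lim Y_t/t$, martingale convergence gives $\pi_t(O)\to\mathbf 1_O(\theta)$. The expected penalty in (3.2) is therefore $o(T)$. Let $\delta\downarrow0$. ∎

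## 4 Belief transformation and the contrarian problem

In Sections 4–6 we take $d=1$. A *gap* is a connected component $(a,b)$ of $D\setminus K$. Fix one, with midpoint $c$ and half-width $\kappa$.

### 4.1 Two drifts

Let $\mu^\eta$ be the law on $\{a,b\}$ with $\mu^\eta(b)/\mu^\eta(a)=e^{2\kappa\eta}$. If the prior is $\mu^\eta$, the posterior is $\mu^{\eta_t}$, where $\eta_t=\eta+Y_t-ct$. We denote the corresponding evaluation and value by $\mathcal E^\eta_T$ and $W^\eta_T$.

**Definition 1.** The *contrarian belief* is $\rho_t=\mu^{-\eta_t}$. Let $U_T(\eta)\triangleq W^\rho_T[0]$ for this belief, and put
$$\tilde\lambda_\gamma(a,b)\triangleq\limsup_{T\to\infty}\frac{U_T(0)}T,\qquad r\triangleq\tilde\lambda_\gamma(a,b)-\frac1\gamma.$$

Proposition 1 will show that the upper limit is a limit. Put $\Phi(\eta)\triangleq\log\cosh(\kappa\eta)$.

**Lemma 4 (Belief Transformation).** *Let $w$ be continuous and piecewise linear with finitely many pieces. Define $\Theta$ and $q$ by $\Theta(0)=0$ and*
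$$\gamma\Theta'(\eta)=w(\eta)-\eta,\qquad q(\eta)=\Phi(w(\eta))-\Phi(\eta)+\tfrac12(w'(\eta)-1).$$
*Then, for the belief $\rho_t=\mu^{w(\eta_t)}$ and every $\zeta$,*
$$\mathcal E^\eta_T\big[\zeta+\Theta(\eta_T)-\Theta(\eta)\big]=\mathcal E^\rho_T\Big[\zeta+\frac1\gamma\int_0^Tq(\eta_t)\,dt\Big].$$

**Proof of Lemma 4.** If $\nu$ is a law on $\{a,b\}$ with mean $c+v$, then
$$H(\nu\|\mu^\eta)=H(\nu\|\mu^0)-v\eta+\Phi(\eta).\tag{4.1}$$
Under the strategy $\nu$, the drift of $\gamma\Theta(\eta_t)$ is $(w-\eta)v+\frac12(w'-1)$. By (4.1), this equals $q+H(\nu\|\mu^\eta)-H(\nu\|\mu^w)$. The two objectives in (3.2) therefore agree for every $\nu$. ∎

Since $\Phi$ is even, the choice $w(\eta)=-\eta$ gives $q\equiv-1$. Thus every strategy on $\{a,b\}$ satisfies
$$\mathsf E^\nu\int_0^TH(\nu_t\|\mu^{\eta_t})\,dt=T+\eta^2-\mathsf E^\nu\eta_T^2+\mathsf E^\nu\int_0^TH(\nu_t\|\mu^{-\eta_t})\,dt.\tag{4.2}$$
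This identity is the source of the term $1/\gamma$ in (1.1).

The function $F(s)=W^\eta_T[-s(\eta_T^2-\eta^2)/\gamma]$ is convex. For $T\ge1$ it satisfies $F(0)\le CT$ and $F(1)=U_T(\eta)-T/\gamma\ge-T/\gamma$. Hence, for $\epsilon\in(0,1)$,
$$F(1-\epsilon)\le U_T(\eta)-\frac T\gamma+C\epsilon T,\qquad F(1+\epsilon)\ge U_T(\eta)-\frac T\gamma-C\epsilon T.\tag{4.3}$$

**Lemma 5 (Initial Belief).** *For $|\eta|,|\eta'|\le R$ and $T\ge1$, we have $|U_T(\eta)-U_T(\eta')|\le C_R\sqrt T$.*

**Proof of Lemma 5.** A policy on $[0,S]$, with $S\le T$, can be closed by Lemma 1 and continued by the reset policy. Its contrarian evaluation from $\eta$ is therefore at least $U_T(\eta)-C\sqrt T-C(T-S)$.

Starting from $\eta'$, let nature follow the contrarian belief, at no penalty, until the time $\tau$ at which $\eta_t$ hits $\eta$. Then $d\eta_t=-\kappa\tanh(\kappa\eta_t)\,dt+dB_t$. This diffusion is positive recurrent, and its mean hitting times are bounded on compact sets. Costs are nonnegative, so (E3) at $\tau\wedge T$ gives $U_T(\eta')\ge U_T(\eta)-C\sqrt T-C_R$. Now exchange $\eta$ and $\eta'$. ∎

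### 4.2 Keeping a general prior undecided

Return to the prior $\pi$. Let $\pi^+_{t,y}$ and $\pi^-_{t,y}$ be the posterior conditioned on $[b,\infty)$ and on $(-\infty,a]$. Their means satisfy $m_+\ge b$ and $m_-\le a$. Define
$$\eta(t,y)\triangleq\frac1{2\kappa}\log\frac{\pi_{t,y}([b,\infty))}{\pi_{t,y}((-\infty,a])},\qquad\eta_t\triangleq\eta(t,Y_t).$$
For a two-point prior this agrees with Section 4.1. We have
$$\sigma\triangleq\partial_y\eta=\frac{m_+-m_-}{2\kappa}\in[1,C],\qquad\partial_t\eta=-\frac1{4\kappa}\int\theta^2\,(\pi^+_{t,y}-\pi^-_{t,y})(d\theta).$$
In particular, $\eta$ is Lipschitz. Let $y^*(t)$ be the unique zero of $\eta(t,\cdot)$. By (2.3), $y^*(t)/t\to c$. Applying (2.3) to the two conditioned priors shows that, as $t\to\infty$ and $y/t\to c$,
$$\pi^+_{t,y}\to\delta_b,\qquad\pi^-_{t,y}\to\delta_a,\qquad\partial_y\eta\to1,\qquad\partial_t\eta\to-c.\tag{4.4}$$
It follows that $y^*$ is Lipschitz, and that
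$$\dot y^*(t)\to c,\qquad|y-y^*(t)|\le|\eta(t,y)|.\tag{4.5}$$
Finally, (2.1) for the conditioned priors gives
$$d\eta_t=\sigma_t\big(dY_t-\tfrac12(m_++m_-)\,dt\big).\tag{4.6}$$

**Proposition 1.** *For every $\epsilon\in(0,1)$, every $T$ and every policy $X$,*
$$\mathcal E^\pi_T\Big[\mathcal C_T(X)-\frac{1+\epsilon}\gamma\eta_T^2\Big]\ge(r-C\epsilon)T-C_\epsilon.$$
*Moreover, $U_T(\eta)/T\to\tilde\lambda_\gamma(a,b)$ locally uniformly in $\eta$.*

**Proof of Proposition 1.** We paste with $\Psi=-(1+\epsilon)\eta(t,y)^2/\gamma$.

*Large log-odds.* Let nature mix $\pi_t^+$ and $\pi_t^-$ with their posterior weights exchanged. The relative entropy is $h_t=2\kappa\eta_t\tanh(\kappa\eta_t)$. By (4.6), $\eta_t$ has drift $-\sigma_t^2\kappa\tanh(\kappa\eta_t)$, so $\eta_t^2$ has drift $\sigma_t^2(1-h_t)$. The drift of $\Psi$, net of the penalty, is
$$\frac1\gamma\big[(1+\epsilon)\sigma_t^2(h_t-1)-h_t\big]\ge\frac{\epsilon h_t-C}\gamma.\tag{4.7}$$
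Since $h_t\ge2\kappa|\eta_t|-1$ and costs are nonnegative, there is $R=R_\epsilon$ with the following property. In a block of length one starting from $|\eta|>R$, every policy has evaluation at least $r$. By (4.7), any block of length $L$ has evaluation at least $-CL$.

*Bounded log-odds.* By Lemma 5 and Definition 1, there are arbitrarily large $L$ with $U_L(\eta)\ge(\tilde\lambda_\gamma-\epsilon)L$ for all $|\eta|\le R$. Fix one with $\sqrt L\le\epsilon L$. By (4.3) and Lemma 1, every policy has evaluation at least $(r-C\epsilon)L$ in the two-point block problem started from such an $\eta$.

Consider now the block problem for $\pi$ at a point $(t,y)$ with $|\eta(t,y)|\le R$. Since $m_-\le a<b\le m_+$, nature can reproduce the drift of any two-point strategy by mixing $\pi^+$ and $\pi^-$. The law of the inventory cost is then unchanged. The mixing weight changes by at most $(m_+-b+a-m_-)/(2\kappa)$, and the relative entropy is the two-point relative entropy of the weights.

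By (4.4), $\eta(t+s,y+z)-\eta(t,y)\to z-cs$ as $t\to\infty$, locally uniformly in $(s,z)$ and uniformly in such $y$. By (4.1), the two objectives thus differ by at most a random variable that tends to zero pointwise. This variable does not depend on the policy or the strategy, and it is dominated by $C_\epsilon(1+\sup_{s\le L}|Y_s|^2)$. Its expectation tends to zero uniformly over drifts. The bound $(r-C\epsilon)L$ therefore holds for $\pi$ for all $t\ge t_0$.

Paste these two kinds of block. Use the bound $-CL$ on $[0,t_0]$ and on the last, incomplete block. This proves the inequality.

For $\pi=\mu^0$, the inequality and $F(1)\ge F(1+\epsilon)$ give $\liminf U_T(0)/T\ge\tilde\lambda_\gamma-C\epsilon$. Lemma 5 completes the proof. ∎

### 4.3 The matching upper bound

Put
$$s_+\triangleq\frac{\lambda(b)-r}\kappa,\qquad s_-\triangleq\frac{\lambda(a)-r}\kappa,\qquad\Theta_0(\eta)\triangleq-s_+\eta^+-s_-\eta^-,$$
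where $\eta^\pm=\max\{\pm\eta,0\}$.

**Proposition 2.** *In the two-point problem,*
$$\limsup_{T\to\infty}\ \frac1T\sup_{\eta\in\mathbb R}W^\eta_T\big[\Theta_0(\eta_T)-\Theta_0(\eta)\big]\le r.$$

**Proof of Proposition 2.** Fix $\epsilon\in(0,1)$. For a large $R$, to be chosen last, apply Lemma 4 with
$$w(\eta)=\begin{cases}\max\{(1+\epsilon)\eta+2R,\ \eta+\gamma s_-\},&\eta<-R,\\-(1-\epsilon)\eta,&|\eta|\le R,\\\min\{(1+\epsilon)\eta-2R,\ \eta-\gamma s_+\},&\eta>R.\end{cases}$$
This belief is nearly contrarian in the centre and nearly Bayesian far away.

The function $\Theta$ is Lipschitz, and $\Theta-\Theta_0$ is bounded. Moreover $\Theta=-(1-\epsilon/2)\eta^2/\gamma$ on $[-R,R]$, and $|\Theta|\le C(1+\eta^2)$ uniformly in $R$. The function $k(\eta)=|\eta|-|w(\eta)|$ is $3$-Lipschitz and bounded below uniformly in $R$. Since $w'\le1+\epsilon$,
$$q\le\epsilon/2-\kappa k+e^{-2\kappa|w|}.\tag{4.8}$$
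We paste with $\Theta$ and distinguish three kinds of starting point $\eta$.

*(i) $k(\eta)\ge N$.* Use the reset policy for one unit of time. By Lemma 4 and (4.8), its evaluation is at most $C-\kappa N/\gamma$. Fix $N$, independently of $\epsilon$ and $R$, so that this is at most $r$.

*(ii) $|\eta|\le N/\epsilon$.* By Proposition 1, choose a multiple $L$ of the length $L_0$ in Lemma 2 such that $U_L(\eta)\le(\tilde\lambda_\gamma+\epsilon)L$ on this interval. Consider the terminal cost $-(1-\epsilon/2)(\eta_L^2-\eta^2)/\gamma$. By (4.3), (E2) and compactness, finitely many closed policies suffice to achieve an evaluation of at most $(r+C\epsilon)L$.

Replacing this terminal cost by $\Theta(\eta_L)-\Theta(\eta)$ adds at most $C\sup_\beta\mathsf E^\beta[(1+\eta_L^2)\mathbf 1_{\{|\eta_L|>R\}}]$. This tends to zero as $R\to\infty$, uniformly on the interval.

*(iii) $|\eta|>N/\epsilon$ and $k(\eta)<N$.* Take $R>N/\epsilon$, and suppose that $\eta>0$; the other case is symmetric. At points beyond $N/\epsilon$ where $w\le0$, we have $k\ge N$. Hence $\eta>R$ and $w(\eta)>R-N$. As long as $w(\eta_t)$ stays positive, $k(\eta_t)\ge\gamma s_+$.

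Use the policy $X^b$ for time $L$. As $R\to\infty$, uniformly in these starting points, the transformed belief tends to $\delta_b$. By (4.8), $(q(\eta_t)-\epsilon/2+\gamma\kappa s_+)^+$ tends to zero boundedly. By Lemma 4 and (E2), the evaluation is at most
$$\Big(\lambda(b)+\epsilon+\frac\epsilon{2\gamma}-\kappa s_+\Big)L+o(1)\le(r+C\epsilon)L.$$

Fix $R$ large enough for (ii) and (iii), and use the reset policy on the last, incomplete block. Pasting gives $W^\eta_T[\Theta(\eta_T)-\Theta(\eta)]\le(r+C\epsilon)T+C_\epsilon$ for all $\eta$. Since $\Theta-\Theta_0$ is bounded, the claim follows. ∎

## 5 Long-run value function

Define $G:D\to\mathbb R$ as follows. On $K$, let $G=\lambda$. At the midpoint of each gap $(a,b)$, let $G=\tilde\lambda_\gamma(a,b)-1/\gamma$. On each half of a gap, interpolate linearly.

**Theorem 1.** *Let $d=1$, let Assumption 1 hold, and let $\pi$ have compact support. For every $\gamma>0$ and every Lipschitz $\varphi$,*
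$$\lim_{T\to\infty}\frac{V_T}T=\sup_{\xi\in D}\{\varphi(\xi)+G(\xi)\}.$$
*In particular, the limit depends on $\pi$ only through its support. For $\varphi=0$ it is given by (1.1), with $\sup\emptyset=-\infty$.*

**Proof of Theorem 1.**

**Lower bound.** Lemma 3 covers $\xi\in K$. Let $\xi=\tau c+(1-\tau)b$ with $\tau\in(0,1]$; the other half of the gap is symmetric. Put $S=\tau T$.

After time $S$, let nature use $\nu_t=\pi_t^+$. The subsequent flow is a Brownian motion whose drift is drawn from $\pi_S^+$. The relative entropy is $\log(1+e^{-2\kappa\eta_t})$, and (4.6) gives $d\eta_t=\kappa\sigma_t^2\,dt+\sigma_t\,dB_t$. Thus $\eta$ is a Brownian motion with drift $\kappa$, run at speed $\sigma^2\ge1$. Its Green function bounds the expected total relative entropy by
$$\frac1\kappa\int_{\mathbb R}e^{-2\kappa(\eta_S-z)^+}\log(1+e^{-2\kappa z})\,dz\le\eta_S^2+C(1+|\eta_S|).$$

By (4.5), $|Y_S-cS|\le|\eta_S|+o(T)$. Using (3.3), the evaluation at time $S$ of the remaining costs and the settlement is therefore at least
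$$T\varphi(\xi)+(T-S)\lambda(b)-\frac{\eta_S^2}\gamma-C|\eta_S|-CT\big(m_+(S,Y_S)-b\big)-o(T).$$
If $|\eta_S|\le T^{2/3}$, the term involving $m_+$ is $o(T)$ by (4.4). Otherwise it is at most $CT\le\epsilon\eta_S^2/(2\gamma)$ for large $T$. In both cases the evaluation is at least
$$T\varphi(\xi)+(T-S)\lambda(b)-\frac{1+\epsilon}\gamma\eta_S^2-o(T),$$
with a deterministic error. Property (E3) and Proposition 1 on $[0,S]$ give
$$\liminf_{T\to\infty}V_T/T\ge\varphi(\xi)+\tau r+(1-\tau)\lambda(b)-C\epsilon=\varphi(\xi)+G(\xi)-C\epsilon.$$

**Upper bound.** *Step 1: a test function.* Fix $\epsilon>0$, and take $L_0$ and $C_\epsilon$ from Lemma 2. Choose $\delta\le\epsilon$ with $C_\epsilon\delta^2\le\epsilon$. Call a gap *long* if its length exceeds $\delta$. For the $j$th of these finitely many gaps, write $c_j$, $r_j$, $y_j^*$ and $\Theta_j$ for the objects $c$, $r$, $y^*$ and $\Theta_0$ of Section 4.

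Take a finite $\delta$-net of $K$ that contains the endpoints of $D$ and of the long gaps. Two consecutive net points either bound a long gap or are at most $3\delta$ apart. Let $\hat G$ equal $G$ on the long gaps and interpolate $\lambda$ linearly between the other consecutive net points. Extend it by constants outside $D$. Then
$$|\hat G-\lambda|\le C\delta\ \text{ on }K,\qquad\max_D(\varphi+\hat G)\le\sup_D(\varphi+G)+C\delta.\tag{5.1}$$
Define
$$\Psi(t,y)=-t\,\hat G(y/t)+\sum_j\big[\Theta_j(y-y^*_j(t))-\Theta_j(y-c_jt)\big].$$
For $y/t$ in the $j$th long gap, the first term equals $-r_jt+\Theta_j(y-c_jt)$. The sum therefore moves each kink to the curve on which the posterior is balanced.

The function $\Psi$ is Lipschitz. By (4.5), the sum is $o(t)$ uniformly in $y$. When $y/t$ stays away from $c_j$, the increments of the $j$th summand over bounded sets tend to zero.

Choose a multiple $L$ of $L_0$ so large that $\operatorname{Lip}(\Psi)\sqrt L\le\epsilon L$. Require also that the supremum in Proposition 2, at horizon $L$, is at most $(r_j+\epsilon)L$ for every long gap.

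*Step 2: late block problems.* The block problem at $(t,y)$ is determined by its prior $\pi_{t,y}$ and by the function $\psi_{t,y}(z)=\Psi(t+L,y+z)-\Psi(t,y)$. These pairs form a relatively compact set for weak and locally uniform convergence. Let $(\mu,\psi)$ be a limit along $t_n\to\infty$, and assume that $y_n/t_n\to\xi\in[-\infty,\infty]$. We claim that
$$W^\mu_L[\psi(Y_L)]\le C\epsilon L.\tag{5.2}$$

(a) *$\xi$ is not the midpoint of a gap.* Nearest points $\theta_n\in\Gamma(y_n/t_n)$ converge to some $\theta\in K$. By (2.3), $\mu=\delta_\theta$; for infinite $\xi$ we also use that $\pi_{t,y}$ is stochastically increasing in $y$. Since $\hat G$ is affine between $y_n/t_n$ and $\theta_n$, we obtain $\psi(\theta L)=-L\hat G(\theta)$. The policy $X^\theta$ has evaluation at most
$$(\lambda(\theta)+\epsilon)L-L\hat G(\theta)+\operatorname{Lip}(\Psi)\sqrt L\le C\epsilon L.$$

(b) *$\xi$ is the midpoint of a gap $(a,b)$ that is not long.* Then $\mu$ is carried by $\{a,b\}$, so nature's drift is within $\delta$ of $a$. Moreover, $\psi(z)=-L\hat G(a)-\hat G'(\xi)(z-aL)$, with $|\hat G'(\xi)|\le\operatorname{Lip}(\lambda)$. By (3.4) and (5.1), the policy $X^a$ gives (5.2).

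(c) *$\xi=c_j$.* Along a subsequence, $y_n-y_j^*(t_n)\to\eta\in[-\infty,\infty]$. If $\eta$ is finite, then (4.4) gives $\mu=\mu^\eta$, and
$$\psi(z)=-r_jL+\Theta_j(\eta+z-c_jL)-\Theta_j(\eta).$$
So (5.2) holds by the choice of $L$. If $\eta=+\infty$, then $\mu=\delta_b$ and $\psi(bL)=-(r_j+\kappa s_+)L=-\lambda(b)L$. We conclude as in (a). The case $\eta=-\infty$ is symmetric.

*Step 3: pasting.* The set of limit pairs is compact. By (E2), a nearly optimal policy in (5.2) has evaluation at most $C\epsilon L$ on a neighbourhood of its pair. Finitely many such neighbourhoods contain all pairs with $t\ge t_0$. Use the reset policy before $t_0$ and on the last block. Pasting gives $W^\pi_T[\Psi(T,Y_T)]\le C\epsilon T+C_\epsilon$.

Under every drift, $Y_T$ is within $|B_T|$ of $TD$. Hence
$$T\varphi(Y_T/T)\le T\max_D(\varphi+\hat G)+\Psi(T,Y_T)+C|B_T|+o(T).$$
Lemma 1, (3.2) and (5.1) give $\limsup V_T/T\le\sup_D(\varphi+G)+C\epsilon$. Let $\epsilon\downarrow0$ in both bounds. ∎

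The proof also applies when $f=0$ and $\ell=u=0$. Positivity of the costs was used only in Lemma 1, which is then trivial. In that case $\lambda=\tilde\lambda_\gamma=0$, and we obtain a statement about the preferences alone.

**Corollary 1 (Law of Large Numbers).** *Let $d=1$ and let $\pi$ have compact support. Put $I=0$ on $K$, and $I=d_K/\kappa$ on each gap of half-width $\kappa$. For every $\gamma>0$ and every Lipschitz $\varphi$,*
$$\lim_{T\to\infty}\frac1T\,\mathcal E^\pi_T\big[T\varphi(Y_T/T)\big]=\sup_{\xi\in D}\Big\{\varphi(\xi)-\frac{I(\xi)}\gamma\Big\}.$$
*The limit equals $\max_K\varphi$ for all such $\varphi$ if and only if $K$ is an interval.*

The rate function is a tent of height one over each gap. It is the fraction of the horizon for which nature must keep the DM undecided in order to produce the average flow $\xi$.

## 6 Comparative statics of ambiguity attitude

Let $\varphi=0$. For a gap $(a,b)$ and $p\in\mathbb R$, consider the maxmin cost with a side bet on the flow,
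$$\bar\lambda_{a,b}(p)\triangleq\lim_{T\to\infty}\frac1T\inf_{X\text{ closed}}\ \sup_{a\le\beta\le b}\mathsf E^\beta\big[\mathcal C_T(X)+p(Y_T-cT)\big].$$
By subadditivity, the limit exists and equals the infimum over $T$. At $p=0$ it is the long-run cost under the $\kappa$-ignorance of Chen and Epstein (2002). The function $\bar\lambda_{a,b}$ is finite and convex, and constant drifts give
$$\bar\lambda_{a,b}(p)\ge\max\{\lambda(a)-\kappa p,\ \lambda(b)+\kappa p\}\ge\kappa|p|.\tag{6.1}$$

**Lemma 6 (Extreme Aversion).** *As $\gamma\uparrow\infty$, $\tilde\lambda_\gamma(a,b)$ increases to $\min_p\bar\lambda_{a,b}(p)$.*

**Proof of Lemma 6.** Monotonicity follows from (3.2). By (4.2), the expected contrarian penalty from $\eta=0$ is at least
$$\frac{\mathsf E^\nu\eta_T^2-T}\gamma\ge-p\,\mathsf E^\nu\eta_T-\frac{\gamma p^2}4-\frac T\gamma.$$
Hence $\tilde\lambda_\gamma\le\bar\lambda_{a,b}(p)+1/\gamma$ for every $p$.

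Conversely, take $\gamma=L^3$ and paste the contrarian problem over blocks of length $L$, with $\Psi=-\eta^2/L^2$. Constants in this paragraph do not depend on $\gamma$. In a block starting from $\eta$, put $p=-2\eta/L^2$. The terminal cost is
$$p(Y_L-cL)-(Y_L-cL)^2/L^2.$$
By (4.1), every strategy on $\{a,b\}$ has expected penalty at most $CL(L+|\eta|)/\gamma\le C(1+|p|)$. By Lemma 1 and (6.1), for large $L$ every policy has evaluation at least
$$L\bar\lambda_{a,b}(p)-C\sqrt L-C(1+|p|)\ge(L-C)\min\bar\lambda_{a,b}-C\sqrt L.$$
Since $\Psi\le0=\Psi(0)$, pasting gives $\tilde\lambda_{L^3}\ge\min\bar\lambda_{a,b}-C/\sqrt L$. ∎

**Lemma 7 (Reacting Drifts).** *Under Assumption 1, $\bar\lambda_{a,b}(0)>\lambda(\theta)$ for every $\theta\in[a,b]$.*

**Proof of Lemma 7.** Suppose that $v\in C^1(\mathbb R)$ takes values in $[-\ell,u]$, has a bounded derivative, and satisfies
$$\tfrac12v'+\max\{av,bv\}+f\ge\lambda'.\tag{6.2}$$
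Against a closed policy, let nature use drift $b$ when $v(X_t)\ge0$ and drift $a$ otherwise. Itô's formula for a primitive of $v$ shows that the expected cost is at least $\lambda'T$. It therefore suffices to satisfy (6.2) with some $\lambda'>\lambda(\theta)$.

We first recall the classical known-drift solution. Put $P(x)=\int_0^xe^{2\theta z}f'(z)\,dz$, and for $0\le n<\min P(\pm\infty)$ let
$$v(x)=-\ell+\int_{-\infty}^x2e^{-2\theta z}(n-P(z))^+dz.$$
The total increase of $v$ is continuous in $n$ and vanishes at $n=0$. It tends to infinity at the upper end of the range, because $|f'|$ is bounded away from zero outside $[-1,1]$. Choose $n$ so that it equals $\ell+u$.

Differentiation shows that $\frac12v'+\theta v+f$ is constant on the band $[x_-,x_+]=\{P\le n\}$ and increases strictly with the distance from the band. By Itô's formula, this constant is a lower bound for the average cost under model $\theta$, and reflection at $x_\pm$ attains it. The constant is thus $\lambda(\theta)$.

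Suppose that $\theta>a$; the case $\theta=a$ follows by reflecting the problem. Choose $x_1<x_2$ with $-\ell<v(x_1)<v(x_2)<0$. Let $\chi\le0$ be smooth, supported in $[x_1,x_++2]$, and equal to $-e^{-(2\theta+1)x}$ on $[x_2,x_++1]$. On the latter interval, $\frac12\chi'+\theta\chi>0$.

For small $\epsilon>0$, the function $v+\epsilon\chi$ takes values in $[-\ell,u]$. For this function, the left-hand side of (6.2) exceeds $\lambda(\theta)$ by at least

- $(\theta-a)|v(x_2)|-C\epsilon$ on $(-\infty,x_2]$;
- a fixed positive multiple of $\epsilon$ on $[x_2,x_++1]$;
- $f(x_++1)-f(x_+)-C\epsilon$ on $[x_++1,\infty)$.

All three are positive for small $\epsilon$. ∎

Put $\lambda^\sharp\triangleq\sup_{(a,b)}\min_p\bar\lambda_{a,b}(p)$, where the supremum is over the gaps. This number is defined by problems without learning.

**Theorem 2.** *Under the assumptions of Theorem 1, the long-run cost $\mathcal V(\gamma)$ for $\varphi=0$ has the following properties.*

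1. *If $\lambda^\sharp\le\lambda_K$, in particular if $K$ is an interval, then $\mathcal V(\gamma)=\lambda_K$ for all $\gamma>0$.*
2. *If $\lambda^\sharp>\lambda_K$, there is a finite $\gamma_c\ge1/(\lambda^\sharp-\lambda_K)$ such that*
$$\mathcal V(\gamma)=\lambda_K\ \text{ for }\gamma\le\gamma_c,\qquad\mathcal V(\gamma)\ge\lambda_K+\frac1{\gamma_c}-\frac1\gamma\ \text{ for }\gamma>\gamma_c.$$
*Beyond $\gamma_c$, the cost is continuous and increases strictly to $\lambda^\sharp$.*
3. *The second case holds whenever some gap has $\lambda(a)=\lambda(b)=\lambda_K$.*
4. *Let $K=\{-\kappa,\kappa\}$, let $f$ be even, and let $\ell=u$. Then $\gamma_c<\infty$, and $\mathcal V(\gamma)$ tends to the maxmin cost $\bar\lambda_{-\kappa,\kappa}(0)$. For large $\gamma$, it strictly exceeds the long-run cost of every prior with support $[-\kappa,\kappa]$.*

**Proof of Theorem 2.** Suppose that $K$ has a gap, since otherwise the claim is immediate from (1.1). For each $\nu$, the objective in (3.2) is jointly convex in the policy and in $\alpha=1/\gamma$. Hence $h(\alpha)=\sup_{(a,b)}\tilde\lambda_{1/\alpha}(a,b)$ is convex on $(0,\infty)$. It is also bounded and nonincreasing, and so it is continuous. By Lemma 6, $h(0+)=\lambda^\sharp$. By Theorem 1,
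$$\mathcal V(1/\alpha)=\max\{\lambda_K,\ h(\alpha)-\alpha\}.$$
This proves parts 1 and 2, with $1/\gamma_c$ the unique solution of $h(\alpha)-\alpha=\lambda_K$.

In part 3, (6.1) gives $\bar\lambda_{a,b}(p)>\lambda_K$ for $p\ne0$, and Lemma 7 gives the same for $p=0$. The minimum over $p$ is attained, so $\lambda^\sharp>\lambda_K$.

In part 4, part 3 applies by symmetry. The function $\bar\lambda_{-\kappa,\kappa}$ is even and convex, so its minimum is at zero. By Lemma 7 and continuity of $\lambda$, this minimum exceeds $\max_{[-\kappa,\kappa]}\lambda$. By part 1, the latter is the cost of any prior with support $[-\kappa,\kappa]$. ∎

Part 4 shows that entertaining more models can lower the long-run cost. Arbitrarily little prior mass, spread over the gap, removes the whole residual premium. An average flow inside the gap then teaches the DM an intermediate drift, where before it left her undecided between two extremes.

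## 7 Several items

Let $d\ge1$. A point $c\notin K$ is *critical* if $c\in\operatorname{conv}\Gamma(c)$. This is the usual notion of a critical point of $d_K$. For $d=1$, the critical points are the midpoints of the gaps. A convex set has none, and neither does a circular arc shorter than a semicircle. A full circle is connected, but its centre is critical.

Let $\bar\lambda_D\ge\lambda_K$ be the long-run maxmin cost over all $D$-valued drifts, defined as in Section 6 with $p=0$.

**Theorem 3.** *Let Assumption 1 hold and let $\pi$ have compact support $K\subset\mathbb R^d$.*

1. *The set $K$ has no critical point if and only if*
$$\lim_{T\to\infty}V_T/T=\max_K(\varphi+\lambda)\tag{7.1}$$
*for every Lipschitz $\varphi$ and every ambiguity aversion $\gamma=\gamma_T$ with $\inf_T\gamma_T>0$ and $\gamma_T=o(T)$.*
2. *For every $K$, for fixed $\gamma$ and for $\varphi=0$,*
$$\limsup_{T\to\infty}V_T/T\le\max\Big\{\lambda_K,\ \bar\lambda_D-\frac1{2\gamma}\Big\}.$$
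*In particular, the residual premium is zero when $2\gamma(\bar\lambda_D-\lambda_K)\le1$.*
3. *If $K$ is the union of two nonempty compact sets with disjoint convex hulls, then for every fixed $\gamma$, (7.1) fails for some Lipschitz $\varphi$.*

**Proof of Theorem 3.** Lemma 3 gives the lower bound in (7.1). Write $\xi_t=Y_t/t$ and $H_t=H(\nu_t\|\pi_t)$. Constants in this proof do not depend on $\gamma$.

*Step 1: concentration.* For a Borel set $E$, we have $\nu_t(E)\log(1/\pi_t(E))\le H_t+\log2$. Suppose that $\mathsf E^\nu\int_0^TH_t\,dt=o(T^2)$. Apply this inequality and (2.3) for $t\ge s_0T$, and then let $s_0\downarrow0$. For every $\delta>0$, we obtain
$$\frac1T\,\mathsf E^\nu\int_0^T(\nu_t+\pi_t)\big(K\setminus\Gamma_\delta(\xi_t)\big)\,dt\to0.\tag{7.2}$$
The convergence is uniform over strategies that obey a given entropy bound. It remains true if $\xi_t$ is replaced by its value at the start of a block of fixed length. Indeed, $|\theta-\xi|^2-d_K(\xi)^2$ is Lipschitz in $\xi$.

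*Step 2: a policy.* Fix $\epsilon>0$. Choose a multiple $L$ of the length in Lemma 2 for which some closed policy costs at most $(\bar\lambda_D+\epsilon)L$ under every drift. Call it the maxmin policy.

At the start $t$ of each block, select $\hat\theta\in\Gamma(\xi_t)$ measurably. If $C_\epsilon(\operatorname{diam}\Gamma_\delta(\xi_t))^2<\epsilon$, with $C_\epsilon$ as in (3.4), use $X^{\hat\theta}$ and set $\hat\lambda=\lambda(\hat\theta)$ on the block. Otherwise use the maxmin policy and set $\hat\lambda=\bar\lambda_D$. Use the reset policy on the first and last blocks.

The expected cost is $O(T)$ uniformly in the drift and in $\delta$. A maximiser $\nu$ in (3.2) therefore satisfies $\mathsf E^\nu\int_0^TH_t\,dt=O(\gamma_TT)=o(T^2)$. By Lemma 1, (3.4) and Step 1,
$$\frac{V_T}T\le\mathsf E^\nu\Big[\varphi(\xi_T)+\frac1T\int_0^T\Big(\hat\lambda_t-\frac{H_t}{\gamma_T}\Big)dt\Big]+2\epsilon+o(1).\tag{7.3}$$
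By a diagonal argument, (7.3) also holds for some $\delta=\delta_T\downarrow0$.

*Step 3: the fluid limit.* Put $y_T(s)=Y_{sT}/T$. Let $\Pi_T$ be the image of Lebesgue measure on $[0,1]$ under $s\mapsto(s,\pi_{sT},\nu_{sT})$. The laws of $(y_T,\Pi_T)$ are tight. Take a sequence that attains $\limsup V_T/T$. Passing to a subsequence and using Skorokhod's representation, we may assume almost sure convergence to $(y,\ ds\,\Pi_s(d\mu,d\nu))$.

The path $y$ is Lipschitz, $\dot y(s)=\int m(\nu)\,d\Pi_s$, and $\xi(s)=y(s)/s$ lies in $D$. By (7.2), for almost every $s$ and $\Pi_s$-almost surely, both $\mu$ and $\nu$ are carried by $\Gamma(\xi(s))$. In particular,
$$\dot y(s)\in\operatorname{conv}\Gamma(\xi(s)).\tag{7.4}$$

By the envelope theorem, for almost every $s$ and every $\theta\in\Gamma(\xi(s))$,
$$2\,\frac d{ds}\bar\Lambda(s,y(s))=|\dot y(s)|^2-|\theta-\dot y(s)|^2.$$
Thus $\Gamma(\xi(s))$ lies on a sphere with centre $\dot y(s)$ and some radius $R(s)$. On the other hand, (2.1) and (2.2) give
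$$2\,\frac d{ds}\bar\Lambda(s,y(s))=\int\big(|m(\nu)|^2-|m(\nu)-m(\mu)|^2\big)\,d\Pi_s.$$
Comparing these, and using the inequalities of Jensen and Pinsker, we find
$$R(s)^2\le\int|m(\nu)-m(\mu)|^2\,d\Pi_s\le2R(s)^2\int H(\nu\|\mu)\,d\Pi_s.$$

Hence $\int H\,d\Pi_s\ge1/2$ when $R(s)>0$. When $R(s)=0$, the set $\Gamma(\xi(s))$ is the single point $\dot y(s)$, and so $\hat\lambda_{sT}\to\lambda(\dot y(s))\le\lambda_K$. Always $\hat\lambda\le\bar\lambda_D$. Part 2 now follows from (7.3), Fatou's lemma and the lower semicontinuity of relative entropy.

*Step 4: no critical point.* Put $e(s)=\frac12d_K(\xi(s))^2$. For almost every $s$, the envelope theorem gives $\dot e=(\xi-\theta)\cdot\dot\xi$ for all $\theta\in\Gamma(\xi(s))$. By (7.4), we may replace $\theta$ by $\dot y$. Since $\dot\xi=(\dot y-\xi)/s$,
$$\dot e(s)=-|\dot y(s)-\xi(s)|^2/s.$$

Suppose that $e(s_0)>0$. Then $\xi(s)$ stays in a compact subset of $D\setminus K$ for $s\le s_0$. The function $\operatorname{dist}(\xi,\operatorname{conv}\Gamma(\xi))$ is lower semicontinuous. If there is no critical point, it has a positive minimum on that set. By (7.4), $e(s)\to\infty$ as $s\downarrow0$, which is impossible.

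Therefore $e\equiv0$, and $\xi(s)$ is a constant element of $K$. So $R=0$, and (7.3) gives $\limsup V_T/T\le\max_K(\varphi+\lambda)+2\epsilon$. This proves (7.1).

*Step 5: a critical point.* Let $c=\sum_ip_i\theta_i\notin K$ be a convex combination of points $\theta_i\in\Gamma(c)$. Let nature use the constant strategy $\nu=\sum_ip_i\,\pi(\cdot\,|O_i)$, where $O_i$ is the ball of radius $\delta$ about $\theta_i$. Its mean is within $\delta$ of $c$. Since $\Lambda\le\bar\Lambda$,
$$H_t\le H(\nu\|\pi)+\bar\Lambda(t,Y_t)-\int\big(\theta\cdot Y_t-t|\theta|^2/2\big)\,\nu(d\theta)\le C_\delta+C\big(\delta t+|Y_t-ct|\big).$$
Let $\delta=\delta_T\downarrow0$ slowly. Then $e_T=\mathsf E^\nu\int_0^TH_t\,dt$ is $o(T^2)$, and $\mathsf E^\nu|\xi_T-c|\to0$. Take $\gamma_T=1+e_T/T$ and $\varphi=Nd_K$. We obtain $\liminf V_T/T\ge Nd_K(c)-1$, which contradicts (7.1) for large $N$. This completes part 1.

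*Step 6: separated supports.* Let $z_t$ be the posterior log-odds of the two sets, and $\Delta_t$ the difference of their conditional means. The norm $|\Delta_t|$ is bounded above and bounded away from zero. Let nature exchange the two posterior weights. As in the proof of Proposition 1, $z_t^2$ has drift $|\Delta_t|^2(1-H_t)$. Hence $\mathsf E^\nu z_T^2$ and $\mathsf E^\nu\int_0^TH_t\,dt$ are both $O(T)$.

By (2.3), there is $\delta_0>0$ such that, for large $T$, $d_K(\xi_T)\le\delta_0$ implies $|z_T|\ge\delta_0T$. The probability of this event therefore tends to zero. With $\varphi=Nd_K$ we get $\liminf V_T/T\ge N\delta_0-C/\gamma$, and part 3 follows for large $N$. ∎

## 8 Conclusion

Bayesian updating does not by itself make a smooth ambiguity averse DM behave as though she faced a single unknown drift. For one item and a compactly supported prior, the long-run cost is given by (1.1). It departs from the worst known-drift cost only through gaps in the support. For several items, critical points of the distance to the support take the place of gaps. These findings are consistent with convergence of the posterior under each true model, because the premium comes from reacting drifts under which the DM stays undecided.

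The results matter for modelling. A finite set of scenarios and a density with the same range can have different long-run costs, even if the two priors are arbitrarily close in total variation.

Three questions remain open. We have no closed form for $\tilde\lambda_\gamma$ at finite $\gamma$. We have no exact formula for several items when critical points are present. Finally, we do not know whether the constant $1/2$ in Theorem 3 can be raised to its one-dimensional value of $1$.

## References

Archankul, A. and Thijssen, J. J. J. (2025). Singular control in inventory management with smooth ambiguity. arXiv:2505.07761.

Azze, A., D'Auria, B., and Ferrari, G. (2026). Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646.

Backhoff-Veraguas, J., Lacker, D., and Tangpi, L. (2020). Nonexponential Sanov and Schilder theorems on Wiener space: BSDEs, Schrödinger problems and control. *Ann. Appl. Probab.*, 30(3):1321–1367.

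Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37(1):51–58.

Chen, Z. and Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. *Econometrica*, 70(4):1403–1443.

Cohen, A., Hening, A., and Sun, C. (2022). Optimal ergodic harvesting under ambiguity. *SIAM J. Control Optim.*, 60(2):1039–1063.

El Karoui, N., Peng, S., and Quenez, M. C. (1997). Backward stochastic differential equations in finance. *Math. Finance*, 7(1):1–71.

Esponda, I., Pouzo, D., and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *J. Econ. Theory*, 195:105260.

Federico, S., Ferrari, G., and Rodosthenous, N. (2023). Two-sided singular control of an inventory with unknown demand trend. *SIAM J. Control Optim.*, 61(5):3076–3101.

Hansen, L. P. and Miao, J. (2018). Aversion to ambiguity and model misspecification in dynamic stochastic environments. *Proc. Natl. Acad. Sci. USA*, 115(37):9163–9168.

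Hansen, L. P. and Sargent, T. J. (2010). Fragile beliefs and the price of uncertainty. *Quant. Econ.*, 1(1):129–162.

Hansen, L. P. and Sargent, T. J. (2011). Robustness and ambiguity in continuous time. *J. Econ. Theory*, 146(3):1195–1223.

Harrison, J. M. and Taksar, M. I. (1983). Instantaneous control of Brownian motion. *Math. Oper. Res.*, 8(3):439–453.

Ichihara, N. (2013). Criticality of viscous Hamilton–Jacobi equations and stochastic ergodic control. *J. Math. Pures Appl.*, 100(3):368–390.

Karatzas, I. (1983). A class of singular stochastic control problems. *Adv. Appl. Probab.*, 15(2):225–254.

Klibanoff, P., Marinacci, M., and Mukerji, S. (2005). A smooth model of decision making under ambiguity. *Econometrica*, 73(6):1849–1892.

Klibanoff, P., Marinacci, M., and Mukerji, S. (2009). Recursive smooth ambiguity preferences. *J. Econ. Theory*, 144(3):930–976.

Lieutier, A. (2004). Any open bounded subset of $\mathbb R^n$ has the same homotopy type as its medial axis. *Comput.-Aided Des.*, 36(11):1029–1046.

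Marinacci, M. and Massari, F. (2019). Learning from ambiguous and misspecified models. *J. Math. Econ.*, 84:144–149.

Massari, F. and Newton, J. (2020). When does ambiguity fade away? *Econ. Lett.*, 194:109404.

Peng, S. (2019). *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.

Skiadas, C. (2013). Smooth ambiguity aversion toward small risks and continuous-time recursive utility. *J. Polit. Econ.*, 121(4):775–792.

Taksar, M. I. (1985). Average optimal singular control and a related stopping problem. *Math. Oper. Res.*, 10(1):63–81.
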